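\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\newcommand{\subsecref}[1]{Subsection~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Short Proof of the Convergence of\\ Stochastic Gradient Descent for PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit Shamir's eigengap-free guarantee for stochastic gradient descent
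(SGD) in streaming principal component analysis. It states that from any
starting point whose squared correlation with a leading eigenvector is at
least $1/p$, the $T$-th iterate has error $\Ocal(\log(T)\sqrt{p/T})$ with
probability $\Omega(1/p)$. We give a self-contained proof of about one page,
consisting of two second moment estimates and the Cauchy--Schwarz inequality.
The step size and the error rate are unchanged, and the success probability
improves to $1/12$. A few more lines give the same improvement for Shamir's
guarantee under an eigengap.
\end{abstract}

\section{Introduction}

In streaming principal component analysis (PCA), we observe i.i.d. points
$\bx_1,\bx_2,\ldots\in\reals^d$ one at a time, and look for a unit vector
$\bw$ which nearly maximizes $\bw^\top A\bw$, where $A=\E[\bx\bx^\top]$.
Stochastic gradient descent (SGD), known here as Oja's method \cite{oja},
multiplies its current vector by $I+\eta\bx_t\bx_t^\top$ and renormalizes.

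Shamir \cite{shamir} showed that this method converges with no assumption on
the gap between the top eigenvalues of $A$. His theorem concerns the last
iterate, and allows any starting point $\bw_0$ with
$\inner{\bv,\bw_0}^2\geq 1/p$ for a leading eigenvector $\bv$. The proof
studies the sign of an indefinite quadratic form in the iterate. It bounds the
mean of this form by expanding a product of random matrices, bounds its lower
tail by Azuma's inequality, and combines the two by integrating the tail. The
resulting success probability is $\Omega(1/p)$, a loss which Shamir suspected
was due to the analysis.

Later work obtained a much better dependence on the dimension by using a
random starting point and other step sizes. Jain et al.\ \cite{jain} did so
under an eigengap, and Allen-Zhu and Li \cite{azl-pca} without one, for
rank-one updates. Allen-Zhu and Li \cite{azl-ftcl} also gave a short proof of
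a regret bound from a Gaussian start, which yields a guarantee for a randomly
chosen iterate rather than for the last one. The closest work to ours is by
Gu, Kumar, Tian and Yang \cite{gu}, who obtain near-optimal eigengap-free
rates for the last iterate, with general updates and only a variance bound.
They compare the product of the updates with its mean, using Gaussian
anti-concentration, a majorization induction on the spectrum of a second
moment matrix, and a multiscale reduction to reach the Rayleigh quotient.
These results are stated for a random start, and do not contain Shamir's
theorem. Nor do we recover their dependence on the dimension.

In this paper, we return to Shamir's setting, with the following results:
\begin{itemize}
  \item We prove the eigengap-free theorem using only the inequality
  $1+z\leq e^z$, the orthogonality of martingale differences, and
  Cauchy--Schwarz. The proof follows a single random vector. It needs no
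  concentration inequality, no moment beyond the second, no trace inequality,
  and no randomness in $\bw_0$.
  \item The proof gives success probability $1/12$ in place of $\Omega(1/p)$,
  with the original step size. The same holds for Shamir's theorem under an
  eigengap.
\end{itemize}

The ingredients are familiar. Comparing SGD with the noiseless iteration is
the motivating intuition in \cite{shamir} and the strategy of \cite{gu}; see
also \cite{hntw} for general matrix products. Our bound on the growth of the
second moment is as in \cite[Section~5]{jain}. Unrolling the recursion and
summing a harmonic series is standard for least-squares SGD (e.g.\
\cite{varre}), and is a compact form of Shamir's grouping of terms by their
last noisy factor. \lemref{lem:power} is a variant of the usual eigengap-free
estimate for the power method (cf.\ \cite{kw} and \cite[Lemma~2]{shamir}), and
our last step is the argument behind the Paley--Zygmund inequality. The
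simplification comes from applying that argument to the \emph{length} of the
iterate, with everything measured against the length of the noiseless iterate.
The first moment bound it requires is then just Jensen's inequality, and the
tail analysis disappears.

\section{Setting}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm of a vector
or the spectral norm of a matrix, and logarithms are natural. Let
$\tilde{A}_1,\tilde{A}_2,\ldots$ be i.i.d. positive semidefinite $d\times d$
matrices with mean $A\neq 0$; in PCA, $\tilde{A}_t=\bx_t\bx_t^\top$. Given a
fixed unit vector $\bw_0$ and a step size $\eta>0$, the algorithm is:
\begin{itemize}
  \item Compute $\bw_t=(I+\eta\tilde{A}_t)\bw_{t-1}$ for $t=1,\ldots,T$.
  \item Output $\bw=\bw_T/\norm{\bw_T}$.
\end{itemize}
Each $I+\eta\tilde{A}_t$ is invertible, so $\bw_T\neq 0$. Normalizing after
every step would produce the same output. As in the proofs of \cite{shamir},
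step sizes refer to the scaling $\norm{A}=1$. For any other scaling, they are
to be divided by $\norm{A}$.

\section{Convergence Without an Eigengap}

The main result is the following form of \cite[Theorem~1]{shamir}.

\begin{theorem}\label{thm:main}
Let $p\geq 2$ and $b\geq 1$ be such that
\begin{itemize}
  \item $\inner{\bv,\bw_0}^2\geq 1/p$ for some unit leading eigenvector $\bv$
  of $A$;
  \item $\norm{\tilde{A}_t-A}\leq b\norm{A}$ almost surely.
\end{itemize}
Then with probability at least $1/12$, the output after $T\geq 1$ steps of
size $\eta=\frac{1}{b\sqrt{pT}}$ satisfies
\[
1-\frac{\bw^\top A\bw}{\norm{A}}~\leq~12\,\frac{(1+\log T)\,b\sqrt{p}}{\sqrt{T}}.
\]
\end{theorem}

The proof is in \subsecref{subsec:main}. Shamir's theorem assumes in addition
that $p\geq 8$ and $\norm{\tilde{A}_t}\leq b\norm{A}$, and asserts an error of
at most $c'\log(T)b\sqrt{p/T}$ with probability at least $1/(cp)$. There
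$T\geq 2$ is implicit, since that bound vanishes at $T=1$. As
$1+\log T\leq\frac52\log T$ for $T\geq 2$, \thmref{thm:main} implies his
statement in full, with $c=2$ and $c'=30$.

A random $\bw_0$ which is independent of the stream is handled by conditioning
on it. For instance, a uniformly random unit vector meets the first condition
with $p=\Ocal(d)$ with constant probability. Thus \cite[Corollary~1]{shamir}
also holds with constant probability, rather than $\Omega(1/d)$.

\section{Convergence With an Eigengap}

The same argument strengthens \cite[Theorem~2]{shamir}, again replacing the
probability $1/(cp)$ by a constant.

\begin{theorem}\label{thm:gap}
In addition to the two conditions of \thmref{thm:main}, assume that
\begin{itemize}
  \item the two largest eigenvalues of $A$ differ by at least
  $\lambda\norm{A}>0$;
  \item $T\geq 2$ and $\log(T)\,b\sqrt{p}\leq\lambda\sqrt{T}$.
\end{itemize}
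Then with probability at least $1/12$, the output after $T$ steps of size
$\eta=\frac{\log T}{\lambda T}$ satisfies
\[
1-\frac{\bw^\top A\bw}{\norm{A}}~\leq~8\,\frac{(1+\log T)^2\,b^2p}{\lambda T}.
\]
\end{theorem}

The condition on $T$ is a rearrangement of the one in \cite{shamir}. The proof
is in \subsecref{subsec:gap}.

\section{Proofs}

\subsection{Proof of \thmref{thm:main}}\label{subsec:main}

Scale so that $\norm{A}=1$, and note that $\eta\leq 1$. The claimed error
bound equals
\[
\epsilon=\frac{12(1+\log T)}{\eta T}.
\]
We may assume $p\leq T$, since otherwise $\epsilon>1$ and there is nothing to
prove. Define
\[
B=\frac{I+\eta A}{1+\eta},\qquad F(\by)=\by^\top(I-A)\by\geq 0,
\]
so that $\norm{B}=1$, $B\bv=\bv$, and the error of the output is
$F(\bw_T)/\norm{\bw_T}^2$. We first record how powers of $B$ reduce $F$.

\begin{lemma}\label{lem:power}
For any $\eta\in(0,1]$, vector $\by$, integer $k\geq 0$ and $\theta\geq 1$,
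\[
(k+1)\,\eta\,F(B^k\by)~\leq~\log(\theta)\,\norm{B^k\by}^2+\frac{\norm{\by}^2}{\theta}.
\]
\end{lemma}
\begin{proof}
Let $h\in[0,1]$ be an eigenvalue of $I-A$. The matching eigenvalue of $B$ is
$\beta=1-\frac{\eta h}{1+\eta}\in(0,e^{-\eta h/2}]$. By $\eta h\leq 1$ and
$1+z\leq e^z$,
\[
(k+1)\eta h-\log\theta~\leq~1+k\eta h-\log\theta~\leq~\frac{e^{k\eta h}}{\theta}~\leq~\frac{\beta^{-2k}}{\theta}.
\]
Multiply by $\beta^{2k}$ and by the square of the matching coordinate of $\by$
in an orthonormal eigenbasis of $A$, and sum over the coordinates.
\end{proof}

The rescaled iterates $\bu_t=(1+\eta)^{-t}\bw_t$ satisfy
$\bu_t=B\bu_{t-1}+\bxi_t$, where
$\bxi_t=\frac{\eta}{1+\eta}(\tilde{A}_t-A)\bu_{t-1}$. Hence
\begin{equation}\label{eq:unroll}
\bu_T=\bmean+\sum_{t=1}^{T}B^{T-t}\bxi_t,\qquad\text{where }\bmean=B^T\bw_0.
\end{equation}
The noiseless iterate $\bmean$ has
$\norm{\bmean}^2\geq\inner{\bv,\bmean}^2=\inner{\bv,\bw_0}^2\geq 1/p$. Each
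$\bxi_t$ has mean zero given $\tilde{A}_1,\ldots,\tilde{A}_{t-1}$. Therefore
$\E[\bu_T]=\bmean$, and when a fixed quadratic form is applied to
\eqref{eq:unroll}, all cross terms have mean zero. We use this for the two
forms $\norm{\cdot}^2$ and $F$, and then compare the results.

\paragraph{Step 1: The length.}
Since $\E\norm{\bxi_t}^2\leq\eta^2b^2\,\E\norm{\bu_{t-1}}^2$ and
$\eta^2b^2\leq\frac{1}{pT}$, we have
\[
\E\norm{\bu_t}^2~=~\E\norm{B\bu_{t-1}}^2+\E\norm{\bxi_t}^2~\leq~\Big(1+\frac{1}{pT}\Big)\E\norm{\bu_{t-1}}^2 .
\]
So $\E\norm{\bu_t}^2\leq e^{1/p}\leq 2$ for all $t\leq T$, which gives
\begin{equation}\label{eq:noise}
\E\norm{\bxi_t}^2~\leq~2\eta^2b^2~\leq~\frac{2}{T}\norm{\bmean}^2 .
\end{equation}
By \eqref{eq:unroll}, it follows that
\begin{equation}\label{eq:length}
\E\norm{\bu_T}^2~\leq~\norm{\bmean}^2+\sum_{t=1}^{T}\E\norm{\bxi_t}^2~\leq~3\norm{\bmean}^2 .
\end{equation}

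\paragraph{Step 2: The error.}
\lemref{lem:power} with $\theta=p$, together with $1/p\leq\norm{\bmean}^2$,
gives $F(\bmean)\leq\frac{1+\log p}{\eta T}\norm{\bmean}^2$. Applying the
lemma with $\theta=1$ to the other terms of \eqref{eq:unroll}, we get
\begin{equation}\label{eq:split}
\E[F(\bu_T)]~=~F(\bmean)+\sum_{t=1}^{T}\E\big[F(B^{T-t}\bxi_t)\big]
~\leq~F(\bmean)+\sum_{t=1}^{T}\frac{\E\norm{\bxi_t}^2}{\eta\,(T-t+1)} .
\end{equation}
By \eqref{eq:noise}, $\sum_{k=1}^T\frac1k\leq 1+\log T$ and $p\leq T$, this
yields
\begin{equation}\label{eq:error}
\E[F(\bu_T)]~\leq~\frac{(1+\log p)+2(1+\log T)}{\eta T}\,\norm{\bmean}^2~\leq~\frac{\epsilon}{4}\norm{\bmean}^2 .
\end{equation}

\paragraph{Step 3: The probability.}
Let $G$ be the event $F(\bu_T)\leq\epsilon\norm{\bu_T}^2$, that is, the event
that the output has error at most $\epsilon$. Outside $G$ we have
$\norm{\bu_T}\leq\sqrt{F(\bu_T)/\epsilon}$. By Cauchy--Schwarz,
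\eqref{eq:length} and \eqref{eq:error},
\[
\norm{\bmean}~=~\norm{\E[\bu_T]}~\leq~\E\norm{\bu_T}
~\leq~\E\big[\norm{\bu_T}\mathbf{1}_G\big]+\E\sqrt{F(\bu_T)/\epsilon}
~\leq~\Big(\sqrt{3\Pr(G)}+\frac12\Big)\norm{\bmean}.
\]
Dividing by $\norm{\bmean}>0$ gives $\Pr(G)\geq 1/12$. \qed

\subsection{Proof of \thmref{thm:gap}}\label{subsec:gap}

Keep the notation above, but let $\eta=\frac{\log T}{\lambda T}$ and
$\epsilon=\frac{8(1+\log T)^2b^2p}{\lambda T}$. The condition on $T$ says
exactly that $\eta^2b^2\leq\frac{1}{pT}$. In particular $\eta\leq 1$, and
Step~1 and \eqref{eq:split} hold as before. Every nonzero eigenvalue of $I-A$
now lies in $[\lambda,1]$, and the matching eigenvalue of $B$ is at most
$e^{-\eta\lambda/2}$. Hence $F(\bmean)\leq e^{-\eta\lambda T}=1/T$.
Substituting this and $\E\norm{\bxi_t}^2\leq 2\eta^2b^2$ into
\eqref{eq:split}, and using $b^2/\lambda\geq 1$, we get
\[
\E[F(\bu_T)]~\leq~\frac1T+\frac{2b^2\log(T)(1+\log T)}{\lambda T}
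~\leq~\frac{2b^2(1+\log T)^2}{\lambda T}~=~\frac{\epsilon}{4p}~\leq~\frac{\epsilon}{4}\norm{\bmean}^2 .
\]
Step~3 now applies without change. \qed

\end{document}
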